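# Preconditioned Categorical Temporal-Difference Learning: An Elementary Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Kastner et al. (2025) that preconditioned KL categorical temporal-difference learning converges almost surely. Summing the errors at each state over time yields a scalar Bellman inequality, from which convergence follows in a few lines. The proof needs no stationary distribution, no decomposition into communicating classes, and no martingale convergence theorem. Like the original proof, it uses equally spaced support locations. A separate, longer argument removes this restriction, and also shows that the algorithm converges without preconditioning.

## 1. Introduction

Distributional reinforcement learning estimates the law of an agent's return. A common approach places softmax probabilities on a fixed grid and trains the logits with a KL loss against bootstrapped targets (Bellemare et al., 2017). The resulting algorithm, KL-CTD, is nonlinear in its parameters, so the convergence theory for mixture updates (Rowland et al., 2018) does not apply.

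Kastner et al. (2025) introduced a preconditioned variant, PKL-CTD. Their main result (Theorem 5.5) is that its synchronous version converges almost surely in every finite MDP. Their proof weights KL divergences by a stationary distribution and builds a supermartingale from the sum. These weights vanish on transient states, so a second argument follows, by induction over communicating classes.

In this work, we sum over time before comparing states, which makes the weights unnecessary. Section 2 recalls the algorithm and a contraction property. Section 3 derives the theorem; **the complete proof, including the contraction, is Appendices A and B**. Section 4 is a supplement on unequally spaced locations, which the wording of the original theorem allows but its proof does not cover.

## 2. Background

Fix a policy in an MDP with finite state space $\mathcal X$ and discount $\gamma\in[0,1)$. Write $(x,R,X')$ for a random transition from $x$, and $P(y|x)$ for the probability that $X'=y$. We make no assumptions on $P$ or on the reward distributions.

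### 2.1. Categorical temporal-difference learning

Fix locations $z_1<\dots<z_m$, with $m\ge2$ and gaps $d_i=z_{i+1}-z_i$. Let $\Delta_m$ be the probability simplex. The two-hot map $h:\mathbb R\to\Delta_m$ sends $z_i$ to the $i$th basis vector, is affine between consecutive locations, and is constant on $(-\infty,z_1]$ and on $[z_m,\infty)$. For $r\in\mathbb R$ and $v\in\mathbb R^m$, define
$$H_rv=\sum_{j=1}^m v_j\,h(r+\gamma z_j),\qquad (Cv)_i=\sum_{j\le i}v_j .$$

Take arbitrary initial logits $\phi_0\in\mathbb R^{\mathcal X\times m}$, deterministic step sizes $\alpha_k\ge0$, and independent transitions $(x,R^x_k,X^x_k)$. Write $p^\phi(x)=\mathrm{softmax}(\phi(x))$ and $p_k=p^{\phi_k}$. Synchronous PKL-CTD is the recursion
$$\phi_{k+1}(x)=\phi_k(x)+\alpha_k\,C^\top C\big(H_{R_k^x}\,p_k(X_k^x)-p_k(x)\big).\tag{1}$$
Replacing $C^\top C$ by the identity gives KL-CTD.

### 2.2. The categorical Bellman operator

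The expected target in Equation (1) is given by the categorical Bellman operator
$$(Tp)(x)=\mathbb E\big[H_R\,p(X')\big].$$
This linear map preserves $\Delta_m^{\mathcal X}$. It also preserves the space $\mathcal V$ of arrays $v\in\mathbb R^{\mathcal X\times m}$ for which each $v(x)$ sums to zero. The Cramér norm $\ell$ of a zero-sum vector $v\in\mathbb R^m$ is defined by
$$\ell(v)^2=\sum_{i<m}d_i\,(Cv)_i^2 .$$
For equally spaced locations, $\ell(v)^2=d_1\|Cv\|_2^2$. The next result is due to Rowland et al. (2018), and we reprove it in Appendix A.

**Proposition 2.1.** *For all $v\in\mathcal V$ and $x\in\mathcal X$,*
$$\ell\big((Tv)(x)\big)^2\le\gamma\sum_yP(y|x)\,\ell\big(v(y)\big)^2.$$
*Consequently, $T$ has a unique fixed point $\tilde p\in\Delta_m^{\mathcal X}$.*

## 3. Asymptotic convergence of PKL-CTD

We measure the error at each state in two ways:
$$K_k(x)=\mathrm{KL}\big(\tilde p(x)\,\|\,p_k(x)\big),\qquad e_k(x)=\big\|C\big(p_k(x)-\tilde p(x)\big)\big\|_2^2 .$$

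**A Bellman inequality for the accumulated error.** Up to $O(\alpha_k^2)$, the expected change in $2K_k(x)$ is at most $\alpha_k(\gamma Pe_k-e_k)(x)$. These changes telescope. Hence the error accumulated at $x$ is at most a constant plus $\gamma$ times the largest error accumulated at any state. This gives the following bound.

**Proposition 3.1.** *For equally spaced locations and every $n\ge1$,*
$$\max_x\sum_{k<n}\alpha_k\,\mathbb E[e_k(x)]\le\frac{2\max_xK_0(x)+m^2\sum_{k<n}\alpha_k^2}{1-\gamma}.$$

Since $e_k(x)$ moves by only $O(\alpha_k)$ in one step, this bound already forces convergence.

**Theorem 3.2** (Kastner et al., 2025, Theorem 5.5). *Suppose the locations are equally spaced, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$. Then the iterates of Equation (1) satisfy $p_k(x)\to\tilde p(x)$ for every $x\in\mathcal X$, almost surely.*

**Comparison with the original proof.** Both proofs use the Cramér contraction and a Taylor bound on the KL divergence. The original also needs:

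- a second contraction theorem, in a norm weighted by a stationary distribution;
- a Lyapunov function coupling the states;
- a compensated supermartingale and its convergence theorem;
- Perron–Frobenius weights on each transient class;
- an induction over communicating classes that repeats the drift and supermartingale arguments.

Here these are replaced by a maximum over states and the convergence of an absolutely summable series. Transient states and zero entries of $\tilde p$ need no special treatment. The proof also yields the finite-time bound of Proposition 3.1, which involves neither the number of states nor a mixing time.

## 4. Beyond equally spaced locations

Kastner et al. (2025) do not list equal spacing as a hypothesis, but their Propositions 4.2 and 5.3, which assert contraction in $\|C\cdot\|_2$, fail without it. For example, take one state, $z=(0,4,5)$, $\gamma=1/2$, $R=3$ and $v=(1,-1,0)$. Then $\|Cv\|_2^2=1$, while $\|CTv\|_2^2=17/16$. Theorem 3.2 is therefore the theorem in the setting their proof addresses.

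The conclusion nevertheless holds on every grid. To show this, we measure distance between logits and use the data-processing inequality. For weights $w$ on $\mathcal X$, write $\langle a,b\rangle_w=\sum_xw(x)\langle a(x),b(x)\rangle$. Let $\|\cdot\|$ be the Euclidean norm, and let $S=\{(x,i):\tilde p_i(x)>0\}$.

**Proposition 4.1.** *There are positive weights $w$ and a constant $c>0$ with the following properties.*

*(i) If $p\in\Delta_m^{\mathcal X}$ has support $S$, then $Tp$ vanishes off $S$ and, summing over $S$,*
$$\langle\log(p/\tilde p),\,Tp-p\rangle_w\le-c\|p-\tilde p\|^2.$$

*(ii) For each $\eta>0$ there is $\psi\in\mathbb R^{\mathcal X\times m}$ such that, for all $\phi$,*
$$\langle\phi-\psi,\,Tp^\phi-p^\phi\rangle_w\le\eta-c\|p^\phi-\tilde p\|^2.$$

Mass outside $S$ is controlled by a maximum principle. Below, $A$ acts on each state separately.

**Proposition 4.2.** *Let $A\in\{C^\top C,I\}$, $v\in\mathcal V$ and $\xi=A(Tv-v)$. If $\xi_i(x)\ge\xi_j(x)$ whenever $v_i(x)>0>v_j(x)$, then $v=0$.*

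These results also apply to KL-CTD, whose convergence Kastner et al. (2025) left open.

**Theorem 4.3.** *For arbitrary locations, if $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then both synchronous PKL-CTD and synchronous KL-CTD satisfy $p_k\to\tilde p$ almost surely.*

The proof, in Appendix C, is less elementary than that of Theorem 3.2. Nothing in Section 3 depends on it.

## 5. Conclusion

The accumulated error of PKL-CTD obeys a Bellman inequality, and this gives convergence without any analysis of the underlying Markov chain. A different argument shows that neither equal spacing nor preconditioning is necessary for convergence. We have not addressed asynchronous updates or rates for the last iterate.

# APPENDICES

- Appendix A proves the contraction property.
- Appendix B completes the short proof of the main theorem.
- Appendix C proves the extensions in Section 4.
- Appendix D discusses earlier work and the origin of the techniques.

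## A. Proofs of results from Section 2

### A.1. Proof of Proposition 2.1

For a zero-sum $v\in\mathbb R^m$, let $F_{r,v}(t)=\sum_jv_j\mathbf 1\{r+\gamma z_j\le t\}$. For each $j<m$, this step function equals $(Cv)_j$ on $[r+\gamma z_j,r+\gamma z_{j+1})$, and it vanishes elsewhere. Hence $\int F_{r,v}^2=\gamma\,\ell(v)^2$.

For $i<m$ and $s\in\mathbb R$, we have $(Ch(s))_i=d_i^{-1}\int_{z_i}^{z_{i+1}}\mathbf 1\{s\le t\}\,dt$. Indeed, both sides are $1$ for $s\le z_i$, are $0$ for $s\ge z_{i+1}$, and are affine in between. By linearity,
$$(CH_rv)_i=\frac1{d_i}\int_{z_i}^{z_{i+1}}F_{r,v}(t)\,dt.\tag{2}$$
Jensen's inequality on each interval gives $\ell(H_rv)^2\le\int F_{r,v}^2=\gamma\,\ell(v)^2$.

For $v\in\mathcal V$, Jensen's inequality over the transition now gives
$$\ell\big((Tv)(x)\big)^2\le\mathbb E\big[\ell(H_Rv(X'))^2\big]\le\gamma\,\mathbb E\big[\ell(v(X'))^2\big].$$
Thus $T$ contracts $\Delta_m^{\mathcal X}$ in the metric $\max_x\ell(p(x)-q(x))$, and Banach's fixed-point theorem yields $\tilde p$. ∎

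## B. Proofs of results from Section 3

### B.1. Proof of Proposition 3.1

Fix $x$ and $k$, and write Equation (1) as $\phi_{k+1}(x)=\phi_k(x)+\alpha_kg$. A difference of two distribution functions takes values in $[-1,1]$, so $|g_i|\le m$. Consider
$$t\mapsto\mathrm{KL}\big(\tilde p(x)\,\|\,\mathrm{softmax}(\phi_k(x)+tg)\big)=\text{const}-t\langle\tilde p(x),g\rangle+\log\sum_ie^{\phi_{k,i}(x)+tg_i}.$$
Its derivative at $0$ is $\langle p_k(x)-\tilde p(x),g\rangle$. Its second derivative is the variance of the entries of $g$ under $\mathrm{softmax}(\phi_k(x)+tg)$, which is at most $m^2$. Therefore
$$2K_{k+1}(x)\le2K_k(x)+2\alpha_k\langle p_k(x)-\tilde p(x),g\rangle+m^2\alpha_k^2.\tag{3}$$

Put $a=C(p_k-\tilde p)(x)$ and $b=C(Tp_k-\tilde p)(x)$. Given $\phi_k$, the inner product in Equation (3) has mean $\langle a,b-a\rangle$. Applying Proposition 2.1 to $p_k-\tilde p$, and using equal spacing,
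$$2\langle a,b-a\rangle\le\|b\|_2^2-\|a\|_2^2\le\gamma\sum_yP(y|x)\,e_k(y)-e_k(x).$$

Let $U(x)=\sum_{k<n}\alpha_k\mathbb E[e_k(x)]$, which is finite. Take expectations in Equation (3), sum over $k<n$, and use $K_n(x)\ge0$. This gives
$$U(x)\le2K_0(x)+m^2\sum_{k<n}\alpha_k^2+\gamma\max_yU(y).$$
Maximising over $x$ and rearranging proves the claim. ∎

### B.2. Proof of Theorem 3.2

Fix $x$ and write $e_k=e_k(x)$. By Proposition 3.1 and monotone convergence, $\sum_k\alpha_ke_k$ has finite mean, so it is finite almost surely.

Softmax is Lipschitz, and $p\mapsto\|C(p-\tilde p(x))\|_2^2$ is Lipschitz on $\Delta_m$. Each logit moves by at most $m\alpha_k$, so $|e_{k+1}-e_k|\le L\alpha_k$ for a constant $L$. Hence
$$|e_{k+1}^2-e_k^2|\le2L\alpha_ke_k+L^2\alpha_k^2 .$$
The right-hand side is summable almost surely, so $e_k^2$ converges. Its limit must be $0$, because $\sum_k\alpha_ke_k<\infty$ and $\sum_k\alpha_k=\infty$. Since $C$ is invertible, $p_k(x)\to\tilde p(x)$. ∎

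## C. Proofs of results from Section 4

### C.1. Proof of Proposition 4.1

Let $\mathcal F$ be the set of $p\in\Delta_m^{\mathcal X}$ that vanish off $S$. Each such $p$ is bounded entrywise by a multiple of $\tilde p$. Since $T$ has nonnegative entries and fixes $\tilde p$, we have $T\mathcal F\subseteq\mathcal F$.

Let $q$ equal $\tilde p$ on $S$ and $1$ elsewhere, and extend the formula for KL to unnormalised second arguments. For $\beta\in(\gamma,1)$, put $w^\top=\mathbf 1^\top\sum_{t\ge0}\beta^tP^t$. Then $w>0$ and $w^\top P\le w^\top/\beta$. Define a continuous function on $\Delta_m^{\mathcal X}$ by
$$f(p)=\sum_xw(x)\Big[\mathrm{KL}\big((Tp)(x)\|q(x)\big)-\mathrm{KL}\big(p(x)\|q(x)\big)-\tfrac12\|(Tp-p)(x)\|_1^2\Big].$$
If $p$ has full support or support $S$, then, summing over that support,
$$\langle\log(p/q),Tp-p\rangle_w\le f(p).\tag{4}$$
Indeed, the left-hand side is $f(p)$ with $\frac12\|(Tp-p)(x)\|_1^2$ replaced by $\mathrm{KL}((Tp)(x)\|p(x))$, so this is Pinsker's inequality.

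Now let $p\in\mathcal F$. Joint convexity of KL and data processing for the stochastic maps $H_r$ give
$$\mathrm{KL}\big((Tp)(x)\|\tilde p(x)\big)\le\sum_yP(y|x)\,\mathrm{KL}\big(p(y)\|\tilde p(y)\big).$$
By $\mathrm{KL}\le\chi^2$ and equivalence of norms, there are $c_1,c_2>0$, independent of $p$ and $\beta$, such that
$$\mathrm{KL}\big(p(y)\|\tilde p(y)\big)\le c_1\ell\big(p(y)-\tilde p(y)\big)^2,\qquad \tfrac12\|v\|_1^2\ge c_2\ell(v)^2\quad\text{for zero-sum }v.$$
By Proposition 2.1, $T$ contracts the norm $N(v)=(\sum_xw(x)\ell(v(x))^2)^{1/2}$ on $\mathcal V$ by the factor $\sqrt{\gamma/\beta}$. Hence $N(Tp-p)\ge(1-\sqrt{\gamma/\beta})N(p-\tilde p)$. Combining these bounds,
$$f(p)\le\Big[c_1(\beta^{-1}-1)-c_2\big(1-\sqrt{\gamma/\beta}\big)^2\Big]N(p-\tilde p)^2.$$
Fix $\beta$ close enough to $1$ that the bracket is negative. Then $f(p)\le-c\|p-\tilde p\|^2$ on $\mathcal F$ for some $c>0$, and Equation (4) gives (i).

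For (ii), let $\mu(p)=\sum_{(x,i)\notin S}p_i(x)$. The set where $f(p)+c\|p-\tilde p\|^2\ge\eta$ is compact and disjoint from $\mathcal F=\{\mu=0\}$. So for large enough $s$,
$$f(p)+c\|p-\tilde p\|^2\le\eta+s\mu(p)\qquad\text{for all }p\in\Delta_m^{\mathcal X}.$$
Since $T-I$ is invertible on $\mathcal V$ and $\mu(p)$ is linear in $p-\tilde p$, there is $u$ with $\mu(p)=\langle u,Tp-p\rangle_w$. Take $\psi=\log q+su$. Claim (ii) follows from Equation (4), because $\phi(x)-\log p^\phi(x)$ is a constant vector and $Tp^\phi-p^\phi\in\mathcal V$. ∎

### C.2. Proof of Proposition 4.2

Suppose $v\ne0$.

**The case $A=C^\top C$.** The hypothesis is unchanged by $v\mapsto-v$, so we may assume $M=\max_{x,l}(Cv(x))_l>0$. Among all $x$ and $i<j$ such that $(Cv(x))_l=M$ for $i\le l<j$, choose a triple maximising $z_j-z_i$. Then $v_i(x)>0>v_j(x)$, so
$$0\le\xi_i(x)-\xi_j(x)=\sum_{l=i}^{j-1}\big[(C(Tv)(x))_l-M\big].$$
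By Equation (2), $(C(Tv)(x))_l$ is the expected average of $F_{R,v(X')}$ over $[z_l,z_{l+1})$. This right-continuous step function is at most $M$, so almost surely it equals $M$ throughout $[z_i,z_j)$. But by our choice of triple, it equals $M$ on no interval longer than $\gamma(z_j-z_i)$. This is a contradiction.

**The case $A=I$.** Let $2M=\max_x\|v(x)\|_1$, and let $\mathcal Y$ be the set of maximisers. For $x\in\mathcal Y$,
$$\|(Tv)(x)\|_1\le\sum_yP(y|x)\|v(y)\|_1\le2M.\tag{5}$$
As $(Tv)(x)$ sums to zero, any subset of its entries has sum in $[-M,M]$. Hence
$$\sum_{i:\,v_i(x)>0}\xi_i(x)\le0\le\sum_{j:\,v_j(x)<0}\xi_j(x).$$
Both sums are nonempty, and each term on the left is at least each term on the right. So all the terms vanish, and $(Tv)(x)$ agrees with $v(x)$ on the support of $v(x)$. Equation (5) then forces $(Tv)(x)=v(x)$ and $P(\mathcal Y|x)=1$. Proposition 2.1 now gives $\max_{x\in\mathcal Y}\ell(v(x))^2\le\gamma\max_{x\in\mathcal Y}\ell(v(x))^2$, contradicting $M>0$. ∎

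### C.3. Proof of Theorem 4.3

Let $A\in\{C^\top C,I\}$ be the preconditioner.

**Step 1: $\tilde p$ is a limit point.** Given $\eta>0$, take $\psi$ from Proposition 4.1(ii), and set $Q_k=\frac12\langle\phi_k-\psi,A^{-1}(\phi_k-\psi)\rangle_w\ge0$. Expanding the square gives
$$\mathbb E[Q_{k+1}]\le\mathbb E[Q_k]+\alpha_k\big(\eta-c\,\mathbb E\|p_k-\tilde p\|^2\big)+O(\alpha_k^2).$$
Thus $\liminf_k\mathbb E\|p_k-\tilde p\|^2\le\eta/c$ for every $\eta>0$. By Fatou's lemma, $\liminf_k\|p_k-\tilde p\|=0$ almost surely.

Also, for each $x$, the series $\sum_k\alpha_k\big(H_{R_k^x}p_k(X_k^x)-(Tp_k)(x)\big)$ converges almost surely, since its partial sums form an $L^2$-bounded martingale. Fix an outcome with both properties, and suppose that $p_k\not\to\tilde p$.

**Step 2: a limiting trajectory.** Choose $\delta>0$ smaller than both $\limsup_k\|p_k-\tilde p\|$ and $\frac12\min_S\tilde p$. Place $\phi_k$ at time $\sum_{l<k}\alpha_l$ and interpolate linearly to get $\phi(t)$. The path $p(t)=p^{\phi(t)}$ is Lipschitz.

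Take $\sigma_n\to\infty$ with $p(\sigma_n)\to\tilde p$, and let $\tau_n$ be the first later time at which $\|p(t)-\tilde p\|=\delta$. By Arzelà–Ascoli, along a subsequence $p(\tau_n+t)\to\rho(t)$ locally uniformly for $t\le0$. Since $\alpha_k\to0$ and the noise series converges, for each fixed $t\le0$,
$$\phi(\tau_n)-\phi(\tau_n+t)=\int_t^0A(T-I)p(\tau_n+s)\,ds+o(1).$$
Put $Y(t)=\int_t^0(\rho(s)-\tilde p)\,ds$ and $\xi(t)=A(T-I)Y(t)$. Passing to the limit gives, with normalisation over $i$,
$$\rho_i(t,x)\propto\rho_i(0,x)\,e^{-\xi_i(t,x)}.\tag{6}$$

In particular, $\rho$ solves the polynomial differential equation
$$\dot\rho(x)=\big(\mathrm{diag}\,\rho(x)-\rho(x)\rho(x)^\top\big)A(T\rho-\rho)(x),$$
for which $\tilde p$ is an equilibrium. As $\|\rho(0)-\tilde p\|=\delta$, uniqueness of solutions shows that $\rho$ never equals $\tilde p$. Hence $\tau_n-\sigma_n\to\infty$, and so $\|\rho(t)-\tilde p\|\le\delta$ for all $t\le0$. It follows that $\rho\ge\delta$ on $S$. By Equation (6), the support $B\supseteq S$ of $\rho(t)$ does not depend on $t$.

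**Step 3: $B=S$.** For $(x,i)\in B$ and $(x,j)\in S$, Equation (6) gives
$$\xi_i(t,x)-\xi_j(t,x)\ge\log\big(\delta\,\rho_i(0,x)\big).\tag{7}$$
Suppose $Y$ is unbounded, and let $v\in\mathcal V$ be a limit of $Y(t)/\|Y(t)\|$ along times at which $\|Y(t)\|\to\infty$. The positive entries of $v$ lie in $B$, and its negative entries lie in $S$. Dividing Equation (7) by $\|Y(t)\|$ and taking the limit shows that $v$ satisfies the hypothesis of Proposition 4.2. This contradicts $\|v\|=1$.

So $Y$ is bounded, and by Equation (6), $\rho$ is bounded away from zero on $B$. Any $(x,i)\in B\setminus S$ would then have $Y_i(t,x)\to\infty$. Hence $B=S$.

**Step 4: contradiction.** At each state $x$, restrict all vectors to the coordinates in $S$, and let $A_x$ be the corresponding principal submatrix of $A$, which is positive definite. Let $\theta(t,x)$ be $\log(\rho(t,x)/\tilde p(x))$, shifted by a constant vector so that $\mathbf 1^\top A_x^{-1}\theta(t,x)=0$.

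Since $T\rho-\rho$ vanishes off $S$, Equation (6) gives $\dot\theta(x)=A_x(T\rho-\rho)(x)+\lambda\mathbf 1$ for a scalar $\lambda$. The normalisation forces $\lambda=0$, because $(T\rho-\rho)(x)$ sums to zero. By Proposition 4.1(i), the function $W(t)=\frac12\sum_xw(x)\,\theta(t,x)^\top A_x^{-1}\theta(t,x)$ satisfies
$$\dot W=\langle\log(\rho/\tilde p),T\rho-\rho\rangle_w\le-c\|\rho-\tilde p\|^2.$$
Since $\rho\ge\delta$ on $S$, $W$ is bounded on $(-\infty,0]$. Hence $\rho(t)\to\tilde p$, and so $W(t)\to0$, along some sequence $t\to-\infty$. As $W$ is nonnegative and nonincreasing, $W\equiv0$. Thus $\rho\equiv\tilde p$, contradicting $\|\rho(0)-\tilde p\|=\delta$. ∎

## D. Related work

PKL-CTD and Theorem 3.2 are due to Kastner et al. (2025). So is the observation that the preconditioner turns the change in KL into a Cramér inner product. Their proof, the only earlier one we know of, combines the method of Robbins & Siegmund (1971) with the induction over communicating classes of Thakoor et al. (2022). The contraction property comes from Rowland et al. (2018). Finite-sample results for Cramér-based algorithms, whose updates are affine in the parameters, include those of Peng et al. (2025) and Kaya & Hashemi (2026).

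The individual tools in Appendix B are classical; our contribution is to combine them so that the structure of the chain plays no role. Equation (3) is the usual one-step estimate for exponentiated gradient methods (Kivinen & Warmuth, 1997). Schapire & Warmuth (1996) analyse TD learning by telescoping a potential, and Even-Dar et al. (2009) combine separate regret bounds at each state of an MDP. Deducing convergence from a finite weighted sum and small increments is a standard device in optimisation (Alber et al., 1998; Bertsekas & Tsitsiklis, 2000; Li & Milzarek, 2022).

In Appendix C, the discounted weights are those of emphatic TD (Sutton et al., 2016; Hallak et al., 2016), and Step 2 follows the ODE method (Kushner & Clark, 1978). Proposition 4.2 plays the role of the B-matrix condition for Lotka–Volterra systems (Hofbauer & Sigmund, 1998). We know of no earlier proof of Theorem 4.3.
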